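\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\even}{\ensuremath{\mathsf{Even}}\xspace}
\newcommand{\odd}{\ensuremath{\mathsf{Odd}}\xspace}
\newcommand{\pl}{\ensuremath{\mathcal{P}}\xspace}
\newcommand{\op}{\ensuremath{\overline{\mathcal{P}}}\xspace}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\fr}{fr}

\title{The Randomised and Quantum Pre-Image Complexity\\ of Parity Games with Short Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
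\maketitle

\begin{abstract}
Fixpoint iteration solves a parity game by computing pre-images of sets of nodes, so it can be applied to
games that are too large to be listed. The result has a certificate in the form of progress measures. If these take at
most $L$ different values, then $\mathcal{O}(L)$ pre-images suffice to check them, regardless of the number $n$ of
nodes. We determine, up to a polynomial, how many pre-images are needed to find the winner when such a certificate is
promised to exist. Edges are accessed through pre-images only, and all other work is free. For $d$ priorities and
$\log^2 L \le d \le L \le n$ the answer is $\min\{n, L^{\log d/\log\log d}\}^{\Theta(1)}$ for bounded-error
randomised and quantum algorithms. The main result is the lower bound, proved by planting a winning strategy for either
player in one random game. It shows that no algorithm in this model needs only a number of pre-images that is
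polynomial in $L$, $d$ and $\log n$. The upper bound is attained deterministically, by reading the graph or by
fixpoint iteration along a schedule that does not depend on the game.
\end{abstract}

\section{Introduction}

Parity games underlie model checking for the modal $\mu$-calculus and the synthesis of reactive systems. The games
that arise there are often too large to be written down. Symbolic methods \cite{BCMDH} therefore work with whole sets
of nodes, and their expensive operation is the \emph{pre-image}: given a set, find all nodes with an edge into it.

Bruse, Falk and Lange \cite{BFL} studied the most direct algorithm of this kind. It evaluates the Walukiewicz
formulas \cite{Wal} by nested fixpoint iteration. In order to obtain strategies, they mark each decision with a
\emph{timestamp}, the current vector of iteration counters. A run can pass through exponentially many timestamps, but
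their extraction of positional strategies discards nearly all of them, and they point out that what remains is a
progress measure \cite{Jur}. A simpler way of obtaining strategies was later found by van Dijk and Rubbens \cite{DR}.

This raises the question of whether the discarded iterations were necessary. Say that a game has \emph{span} at most
$L$ if each player has a progress measure on his or her winning region that uses at most $L$ timestamps. Someone who
knows these measures can confirm the result with $\mathcal{O}(L)$ pre-images. The span never exceeds the number $n$ of
nodes and can be far smaller. One would therefore like an algorithm whose number of pre-images is polynomial in $L$,
in the number $d$ of priorities and in the number $\log n$ of state bits.

The algorithms found since 2014 do not provide this. Quasi-polynomial algorithms \cite{CJKLS} have symbolic
versions \cite{CDHS,ANP,JMT}. Polynomial-time algorithms for explicitly given games were announced in 2026, see
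\cite{Com}, and Jha and Chalasani \cite{JC} compute any nested fixpoint with $\mathcal{O}(n^2\log(nd+2))$ evaluations
of its body. As the latter note, a polynomial in $n$ gives no guarantee in terms of the size of a symbolic description.

The published lower bounds do not exclude such an algorithm either. The quasi-polynomial ones apply to methods of a
prescribed form, namely separating automata \cite{CDFJLP} and iterations driven by fixed trees \cite{ANP}. Those for
unrestricted algorithms are $\Omega(n^2/\log n)$ evaluations of an arbitrary monotone operator \cite{Par} and
$\Omega(n)$ symbolic operations on graphs, the latter also against randomisation \cite{CDHL}. Both concern a fixed
number of priorities, where a polynomial in the span suffices.

In this paper we show that no such algorithm exists among those that access edges by pre-images only. The algorithm
may choose its sets arbitrarily, may use random or quantum queries and may err with probability $1/3$. For
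$\log^2 L \le d \le L \le n$ the number of pre-images needed is
\[
\min\big\{n,\ L^{\log d/\log\log d}\big\}^{\Theta(1)} .
\]
Randomisation is a real obstacle to the proof. Pre-images of random sets let all nodes sample successors at the same
time, and the hard game has to be fixed before the algorithm tosses its coins. We use a random game in which every node
has many more successors than the algorithm has queries. A few additional edges give either player a win with a small
span. We show that these edges can only be noticed by guessing where they are, or by finding a large set that avoids
the random successors of some node.

Section~\ref{sec:prel} fixes the model and states the result. Section~\ref{sec:upper} shows how far fixpoint iteration
can be shortened, which gives the upper bound. Section~\ref{sec:lower} proves the lower bound and can be read
independently of it. Section~\ref{sec:pract} discusses what the result does and does not say about actual solvers.

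\section{Preliminaries}
\label{sec:prel}

\subsection{Parity Games and the Walukiewicz Formulas}

The players are \even and \odd. We use \pl for one of them and \op for the other. A \emph{parity game}
$\G = (V,V_\even,V_\odd,E,\Omega)$ consists of a finite directed graph $(V,E)$ without dead ends, a partition of $V$
into the nodes owned by the two players, and priorities $\Omega\colon V \to \{0,\ldots,d-1\}$. The owner of the current
node picks the next one. \even wins an infinite play if the greatest priority seen infinitely often is even, and \odd
wins otherwise. The set of nodes from which \pl can force a win is $W_\pl$. Logarithms are to base $2$.

For $X \subseteq V$ let $\Pre(X)$ be the set of nodes with a successor in $X$. The body of the Walukiewicz formula is
the monotone operator
\[
\Psi(X_{d-1},\ldots,X_0) \ :=\ \big(V_\even \cap \Pre(X)\big) \cup \big(V_\odd \setminus \Pre(V \setminus X)\big),
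\quad\text{where } X = \{ w \mid w \in X_{\Omega(w)} \}.
\]
The set $W_\even$ is its nested fixpoint, with greatest fixpoints for even and least fixpoints for odd
indices \cite{Wal}. An evaluation of $\Psi$ costs two pre-images.

\subsection{Timestamps and Progress Measures}

A \emph{timestamp} is a vector $c = (c_{d-1},\ldots,c_0)$ of natural numbers. Timestamps are ordered
lexicographically. We write $\le_p$ and $<_p$ for this order when components below $p$ are ignored, and $\ee_p$ for the
$p$-th unit vector. An \emph{\even-timestamp} is zero in all even components, and an \emph{\odd-timestamp} is zero in
all odd ones. For \even-timestamps $a,a'$ and \odd-timestamps $b,b'$ define
\[
a \rhd_p a' \iff \begin{cases} a' <_p a & p \text{ odd,}\\ a' \le_p a & p \text{ even,}\end{cases}
\qquad\qquad
b \rhd_p b' \iff \begin{cases} b' \le_p b & p \text{ odd,}\\ b' <_p b & p \text{ even.}\end{cases}
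\]
The player will always be clear from the context.

\begin{lemma}
\label{lem:order}
We have $a'+b' < a+b$ iff there is a $p$ with $a \rhd_p a'$ and $b \rhd_p b'$. In that case one can take for $p$ the
highest component in which the two sums differ.
\end{lemma}

\begin{proof}
If $a'+b' < a+b$ and $p$ is that component, then one summand decreases at $p$, namely $a$ for odd $p$ and $b$ for even
$p$. Nothing else changes in components $\ge p$. Conversely, the two relations give $a' \le_p a$ and $b' \le_p b$ with
one strict inequality, and the lexicographic order is compatible with addition.
\end{proof}

Let $m$ map a set $U \subseteq V$ to \pl-timestamps. An edge $(v,w)$ is \emph{progressive} if $v,w \in U$ and
$m(v) \rhd_{\Omega(w)} m(w)$. The map is a \emph{progress measure} for \pl if every node in $U \cap V_\pl$ has a
progressive outgoing edge and all edges leaving nodes in $U \cap V_{\op}$ are progressive.

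\begin{proposition}[\cite{EJ,Wal,Jur}]
The sets $W_\even$ and $W_\odd$ partition $V$. The domain of every progress measure for \pl is contained in $W_\pl$,
and there is one whose domain is $W_\pl$.
\end{proposition}

The \emph{span} of $\G$ is the least $L$ such that each player has a progress measure on his or her winning region
with at most $L$ different values. All entries of such a measure can be assumed to be smaller than $L$: replace each
entry by the number of smaller values occurring in the same component.

Write $m[c,p] := \{ w \in U \mid c \rhd_p m(w)\}$. For progress measures $m$ for \even and $m'$ for \odd, the
definitions immediately give
\begin{align}
m[a,p] \subseteq X_p \text{ for all } p &\quad\Longrightarrow\quad m^{-1}(a) \subseteq \Psi(X_{d-1},\ldots,X_0),
\label{eq:even}\\
m'[b,p] \cap X_p = \emptyset \text{ for all } p &\quad\Longrightarrow\quad
m'^{-1}(b) \cap \Psi(X_{d-1},\ldots,X_0) = \emptyset. \label{eq:odd}
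\end{align}
Conversely, the right-hand sides for $X_p = m[a,p]$, resp.\ $X_p = V \setminus m'[b,p]$, characterise progress
measures. Hence a game of span $L$ has a solution that can be checked with $2L$ evaluations of $\Psi$.

\subsection{Pre-Image Algorithms}

A \emph{pre-image algorithm} is given the nodes, their owners and priorities, and a bound $L$ on the span. It learns
about $E$ only through \emph{queries}, each of which returns $\Pre(X)$ for a set $X$ of its choice. Only queries are
counted. A quantum query is the unitary map $|X,Y\rangle \mapsto |X, Y \oplus \Pre(X)\rangle$, where sets are
identified with bit vectors. Randomised and quantum algorithms must be correct with probability at least $2/3$ on
every game that respects the bound. Randomised algorithms are a special case of quantum algorithms.

\begin{theorem}
\label{thm:main}
There are constants $\gamma_1,\gamma_2>0$ such that the following holds for all sufficiently large $d$ and all $L,n$
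with $\log^2 L \le d \le L \le n$. Let $\Lambda := \min\{n, L^{\log d/\log\log d}\}$, and consider games with at most
$n$ nodes, priorities below $d$ and span at most $L$.
\begin{enumerate}
\item[(a)] A deterministic pre-image algorithm computes $W_\even$ with at most $\Lambda^{\gamma_1}$ queries.
\item[(b)] Every randomised or quantum pre-image algorithm needs at least $\Lambda^{\gamma_2}$ queries in the worst
case, even if it is promised that one player wins all nodes and only has to say which.
\end{enumerate}
\end{theorem}

\section{Fixpoint Iteration along a Schedule}
\label{sec:upper}

\subsection{Solving Parity Games with a Schedule}

Suppose we knew the sets $A$ and $B$ of timestamps used by the two players. Then it would be enough to evaluate $\Psi$
at the times $a+b$ with $a \in A$ and $b \in B$, in increasing order. This is in essence the iteration driven by two
trees of \cite{ANP,JMT}. As $A$ and $B$ are unknown, we let each evaluation serve many candidates at once. The sets of
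candidates that can be served together are rectangles, as in the communication view of monotone
computation \cite{KW}.

\begin{definition}
Fix $L$ and $d$. A \emph{\pl-state} is a pair $(A,a)$, where $A$ is a set of at most $L$ \pl-timestamps with entries
below $L$, and $a \in A$. A \emph{moment} is a pair $((A,a),(B,b))$ of an \even-state and an \odd-state. The moments
\emph{earlier} than it are the $((A,a'),(B,b'))$ with $a'+b' < a+b$. A \emph{schedule} is a sequence of products
$\mathcal{A}_1\times\mathcal{B}_1,\ldots,\mathcal{A}_T\times\mathcal{B}_T$ that cover all moments, such that every
moment earlier than one in the $\tau$-th product lies in one of the first $\tau-1$ products.
\end{definition}

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Procedure{SchedIter}{$\G$}
  \State $U[\alpha] \gets V$ for all \even-states $\alpha$
  \For{$\tau \gets 1,\ldots,T$}
    \State $X_p \gets \bigcup \{ U[(A,a')] \mid (A,a) \in \mathcal{A}_\tau,\ a' \in A,\ a \rhd_p a' \}$ for all $p<d$
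    \State $Z \gets \Psi(X_{d-1},\ldots,X_0)$
    \State $U[\alpha] \gets U[\alpha] \cap Z$ for all $\alpha \in \mathcal{A}_\tau$
  \EndFor
  \State \textbf{return} $\bigcup_\alpha U[\alpha]$
\EndProcedure
\end{algorithmic}
\caption{Fixpoint iteration along a schedule of length $T$.}
\label{alg:sched}
\end{algorithm}

\begin{lemma}
\label{lem:sched}
For every schedule, Algorithm~\ref{alg:sched} returns $W_\even$ on all games of span at most $L$.
\end{lemma}

\begin{proof}
Let $m$ and $m'$ be progress measures on $W_\even$ and $W_\odd$ with values in non-empty sets $A_0$ and $B_0$ as in
the definition of states. We claim that after each round $\tau$
\begin{enumerate}
\item[(i)] $m^{-1}(a) \subseteq U[(A_0,a)]$ for all $a \in A_0$, and
\item[(ii)] $m'^{-1}(b) \cap U[\alpha] = \emptyset$ whenever $(\alpha,(B_0,b))$ lies in one of the first $\tau$
products.
\end{enumerate}
Both hold initially. If $(A_0,a) \in \mathcal{A}_\tau$, then (i) gives $m[a,p] \subseteq X_p$ for all $p$, so (i) is
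preserved by \eqref{eq:even}. Now let $(B_0,b) \in \mathcal{B}_\tau$ and suppose that $w \in m'[b,p] \cap X_p$. Then
$w \in U[(A,a')]$ for some $(A,a) \in \mathcal{A}_\tau$ with $a \rhd_p a'$. By Lemma~\ref{lem:order}, the moment
$((A,a'),(B_0,m'(w)))$ is earlier than $((A,a),(B_0,b))$. It lies in a previous product, which contradicts (ii). So
there is no such $w$, and (ii) is preserved by \eqref{eq:odd}. At the end all moments are covered, so the result
contains $W_\even$ and avoids $W_\odd$.
\end{proof}

\subsection{Constructing Short Schedules}

We narrow down $A$ and $B$ in phases, using a few pivots from each. The order of the sums of pivots depends only on
how the places at which pivots differ compare to each other. These comparisons can be recorded much more cheaply than
the places themselves, by the familiar device of naming the first digit in which two numbers differ
(cf.\ \cite{PSS}).

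\begin{lemma}
\label{lem:short}
For large $d$ and $\log^2 L \le d \le L$ there is a schedule of length $L^{\mathcal{O}(\log d/\log\log d)}$.
\end{lemma}

\begin{proof}
Write timestamps as strings of $h := d\lceil\log L\rceil$ bits, numbered from $h$ (most significant) down to $1$. The
two players use disjoint sets of bits. Let $\delta(z,z')$ be the highest bit in which $z$ and $z'$ differ, or $0$ if
they are equal. Let $s := \max\{2,\lfloor(\log h)^{1/5}\rfloor\}$.

We assign to each moment $((A,a),(B,b))$ a \emph{code}, which is a sequence of pairs of numbers. Pairs and codes are
ordered lexicographically. Put $z := a+b$, start with $A' := A$ and $B' := B$, and repeat the following phase.
\begin{enumerate}
\item For $i = 1,\ldots,s$ let the pivot $a_i$ be the $\lceil i|A'|/s\rceil$-th smallest element of $A'$. Define
$b_1,\ldots,b_s$ from $B'$ in the same way.
\item For all $i,i',j,j'$, in a fixed order, write the distinct numbers $2\delta(a_i,a_{i'})$ and
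$2\delta(b_j,b_{j'})+1$ with $\lceil\log(2h+2)\rceil$ binary digits. Append the pair consisting of the number of
leading digits in which they agree and the next digit of the first number.
\item Let $t$ be the number of pairs $(i,j)$ with $a_i+b_j < z$, and let
\[
\ell := \min_{i,j} \delta(z,a_i+b_j) = \max\{\min_i \delta(a,a_i),\ \min_j\delta(b,b_j)\}.
\]
Append $(t,\ell)$ if $\ell>0$ and bit $\ell$ of $z$ is $1$. Otherwise append $(t,2h+1-\ell)$.
\item Stop if $\ell = 0$. Otherwise keep only the $a' \in A'$ with $\delta(a,a')<\ell$ and the $b' \in B'$ with
$\delta(b,b')<\ell$.
\end{enumerate}
In step 4 one of the two sets shrinks to an interval without pivots, hence by a factor of at least $s$. So there are
at most $1 + 2\log L/\log s$ phases.

\emph{Earlier moments have smaller codes.} Fix $A'$ and $B'$. This fixes steps 1 and 2. The strings $z$ with a given
$t$ form an interval $(c,c']$ between consecutive sums of pivots, where one end may be missing. Those with
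$\delta(z,c)<\delta(z,c')$ come first. For them $\ell = \delta(z,c)$ is non-decreasing in $z$, and bit $\ell$ is $1$.
For the others $\ell = \delta(z,c')$ is non-increasing in $z$, and bit $\ell$ is $0$ unless $\ell=0$. Hence the pair
in step 3 is non-decreasing in $z$. Two strings with the same pair are equal if $\ell = 0$. Otherwise they agree in
all bits $\ge \ell$ and lead to the same new sets $A',B'$. The claim follows by induction on the phases.

\emph{Mixing moments does not increase the code.} The \emph{hints} of a moment list, for each phase, how $a$ compares
to each $a_i$, how each $\delta(a,a_i)$ compares to $\ell$, and the least index $i^*$ minimising $\delta(a,a_i)$. They
list the same for $b$, with an index $j^*$. Let $(\alpha,\beta')$ and $(\alpha',\beta)$ have the same code and hints.
We claim that the code of $(\alpha,\beta)$ is not greater.

Suppose that it agrees with the common code up to the start of some phase. Then its set $A'$ is that of
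$(\alpha,\beta')$, and its set $B'$ is that of $(\alpha',\beta)$. In step 2 its two numbers differ in the digit named
by the common code. So each of its pairs is equal to the common one or has a smaller first component. If one is
smaller we are done. Otherwise the comparisons between $\delta(a_i,a_{i'})$ and $\delta(b_j,b_{j'})$ have the same
outcomes for all three moments, and we show that step 3 gives the same pair as well.

By the hints, $\min_i\delta(a,a_i)$ and $\min_j\delta(b,b_j)$ are at most the common value of $\ell$, and one of them
attains it. So $\ell$ is the same. If $\ell>0$, then bit $\ell$ of $z$ is given by the comparison of $a$ with
$a_{i^*}$ or of $b$ with $b_{j^*}$. Next, $z$ compares to $a_i+b_j$ as $a$ compares to $a_i$ if
$\delta(a,a_i)>\delta(b,b_j)$, and as $b$ compares to $b_j$ otherwise. The larger of these two numbers is at least
$\ell$. If one of them is at most $\ell$, the hints determine which case applies. If both exceed $\ell$, they equal
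$\delta(a_{i^*},a_i)$ and $\delta(b_{j^*},b_j)$, and step 2 determines the case. So $t$ is the same.

Now group the moments by code and hints, replace each group by the product of its two projections, and sort the
products by code. By the two claims this is a schedule. Each phase allows at most
\[
(2\lceil\log(2h+2)\rceil)^{s^4}\cdot(s^2+1)(2h+1)\cdot(s\,9^s)^2 \ =\ h^{\mathcal{O}(1)}
\]
choices for code and hints. The length is therefore $h^{\mathcal{O}(1+\log L/\log s)}$, and $d \le h \le d^2$.
\end{proof}

Lemmas~\ref{lem:sched} and \ref{lem:short} give one half of Theorem~\ref{thm:main}(a). For the other half, note that
the pre-images of the $n$ singletons reveal the whole graph.

\section{Hiding Winning Strategies in a Random Game}
\label{sec:lower}

The construction has two integer parameters $K$ and $r$, both assumed to exceed a sufficiently large constant. Put
\begin{gather*}
D := K2^K, \qquad d_0 := 2rD, \qquad H := d_0(K+1)^r+1, \qquad u := 2^{Kr/20},\\
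\varepsilon := u^{-4}, \qquad M := \lceil u^{12}\rceil, \qquad \eta := u^{-16}.
\end{gather*}
We have $\log H = \mathcal{O}(K + r\log K)$, so $H = u^{o(1)}$ as $\min\{K,r\}$ grows. The aim of this section is the
following.

\begin{theorem}
\label{thm:planted}
There are random games $\G_\even$ and $\G_\odd$ on a fixed set of at most $2^{9Kr}$ nodes, with fixed owners and fixed
priorities below $d_0+2$, such that
\begin{enumerate}
\item[(a)] $\G_\pl$ always has span at most $(K+1)^r+5$, and \pl wins all its nodes;
\item[(b)] for every quantum pre-image algorithm with at most $u$ queries, the probabilities of accepting $\G_\even$
and $\G_\odd$ differ by at most $u^{-1/2}$.
\end{enumerate}
\end{theorem}

\subsection{A Family of Timestamp Sets}

Let $N := D4^K$. Fix sets $C_1,\ldots,C_N \subseteq \{0,\ldots,D-1\}$ with at most $K$ elements each such that
\begin{enumerate}
\item[(C1)] every number lies in at most $2^{1-K}N$ of them, and
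\item[(C2)] every $\Gamma\subseteq \{0,\ldots,D-1\}$ with $|\Gamma| \le D/2$ includes at most $2^{1-K}N$ of them.
\end{enumerate}
To see that they exist, form each set from $K$ independent uniform draws. Each of the at most $D+2^D$ counts has
expectation at most $2^{-K}N$. By Hoeffding's inequality it exceeds its bound with probability at most
$e^{-2N4^{-K}} = e^{-2D}$, and $D+2^D<e^{2D}$.

An \emph{index} is an element of $I := \{1,\ldots,N\}^r$. A \emph{position} is a partial map $\pi$ from
$\{1,\ldots,r\}$ to $\{0,\ldots,D-1\}$. It \emph{fits} the index $x$ if $\pi(k) \in C_{x_k}$ for all $k \in \dom\pi$.
At most $(K+1)^r$ positions fit an index, and the empty position $\emptyset$ fits every index.

Divide the priorities below $d_0$ into $r$ bands of width $2D$, the first being the highest, and let
$p(k,z) := 2D(r-k)+2z$. Let $\mathbf{1}$ be the sum of the $\ee_p$ with odd $p<d_0$. A position determines one
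timestamp for each player:
\[
c^\even_\pi := \mathbf{1} - \sum_{k\in\dom\pi}\ee_{p(k,\pi(k))+1}, \qquad\qquad
c^\odd_\pi := \sum_{k\in\dom\pi}\ee_{p(k,\pi(k))}.
\]

\begin{definition}
Let $\pi$ fit $x$ and let $\pi'$ fit $y$. The pair $(x,\pi)$ for \pl and the pair $(y,\pi')$ for \op are
\emph{blocked} if some position $\lambda$ fits both $x$ and $y$ and satisfies
$c^\pl_\lambda + c^{\op}_\lambda < c^\pl_\pi + c^{\op}_{\pi'}$.
\end{definition}

\begin{example}
Consider a single band with four priorities, and name a non-empty position by its value. Then
\[
\underbrace{(0,1,1,0)}_{c^\even_1+c^\odd_1} \ <\ \underbrace{(1,0,0,1)}_{c^\even_0+c^\odd_0} \ <\
\underbrace{(1,0,1,0)}_{c^\even_\emptyset+c^\odd_\emptyset} \ <\ \underbrace{(1,1,0,0)}_{c^\even_0+c^\odd_1}.
\]
Equal values give a time before that of the empty position. A larger value for \odd gives a time after it.
\end{example}

\begin{lemma}
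\label{lem:blocked}
Let $\pi$ fit $x$ and $\pi'$ fit $y$, with $\dom\pi=\dom\pi'$. Then $(x,\pi)$ for \even and $(y,\pi')$ for \odd are
blocked in each of the following cases.
\begin{enumerate}
\item[(a)] $\pi=\pi'$, and $C_{x_k}\cap C_{y_k}\neq\emptyset$ for some $k\notin\dom\pi$.
\item[(b)] $\pi\neq\pi'$, and $\pi(k)<\pi'(k)$ for the least $k$ at which they differ.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), extend $\pi$ to $\lambda$ by mapping $k$ to a common element $z$. This changes the sum by
$\ee_{p(k,z)}-\ee_{p(k,z)+1}$ and so decreases it. In (b), let $\lambda$ be the restriction of $\pi$ to arguments
below $k$. It fits both indices. The two sums agree on the first $k-1$ bands. Since $p(k,\pi'(k))>p(k,\pi(k))+1$, the
highest component in which they differ is $p(k,\pi'(k))$. There the sum for $\lambda$ is $0$ and the other is $1$.
\end{proof}

\subsection{Planting a Progress Measure}

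A \emph{seed} is a pair $(x,j)\in I\times I$. Its first component selects the timestamps, and its second only serves
to provide many copies. We first define a random game $\G_0$ whose span is of no concern. It has the following nodes.
\begin{itemize}
\item An \emph{inner node} $(\pl,x,j,\pi,p)$ for each player \pl, seed $(x,j)$, position $\pi$ fitting $x$ and
$p<d_0$. It has priority $p$ and is owned by \op. The nodes $(\odd,x,j,\emptyset,0)$ are called \emph{top nodes}.
\item An \emph{entry node} for each seed, of priority $0$ and owned by \odd.
\item A \emph{root} of priority $0$, owned by \even.
\item Two \emph{jump nodes}, $g_\even$ of priority $d_0+1$ and $g_\odd$ of priority $d_0$, with arbitrary owners.
\end{itemize}
The \emph{\pl-block} of a seed $(x,j)$ consists of the inner nodes $(\pl,x,j,\cdot,\cdot)$ and, for $\pl=\even$, the
entry node of that seed. It has at most $H$ nodes, all owned by \op. As $|I|\le 2^{4Kr}$, there are at most
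$2H|I|^2+3\le 2^{9Kr}$ nodes.

Some edges are always present. The root has an edge to every entry node. Each jump node has a single edge, to the
root. Every other node owned by \pl has an edge to $g_\pl$. The remaining edges are chosen among the following
\emph{admissible} ones:
\begin{itemize}
\item from any entry node to any top node;
\item from $(\pl,x,j,\pi,p)$ to $(\op,y,j',\pi',q)$ if there is a $\kappa$ fitting $x$ such that
$c^\pl_\pi\rhd_q c^\pl_\kappa$, and $(x,\kappa)$ for \pl and $(y,\pi')$ for \op are blocked.
\end{itemize}
Every inner node and every entry node draws a \emph{list} of $M$ uniformly random seeds, all draws being independent.
It receives those admissible edges whose target has its seed on the list. This completes $\G_0$.

The game $\G_\pl$ is obtained by drawing a uniform \emph{secret seed} $(x,j)$, independently of the lists, and adding
edges to $\G_0$.
\begin{enumerate}
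\item[(E1)] Let $v=(\op,y,j',\pi,p)$ be a successor of a node in the \pl-block of $(x,j)$. Add edges from $v$ to all
nodes $(\pl,x,j,\lambda,q)$ such that $\lambda$ fits $x$ and $y$ and $c^{\op}_\pi\rhd_q c^{\op}_\lambda$.
\item[(E2)] If $\pl=\odd$, also add edges from all entry nodes to the top node $(\odd,x,j,\emptyset,0)$.
\end{enumerate}
All added edges start in nodes owned by \pl. In all three games, every edge that does not involve a jump node joins
nodes of different owners.

\begin{proof}[Proof of Theorem~\ref{thm:planted}(a)]
We define a progress measure $m$ for \pl on all nodes of $\G_\pl$. Give $(\pl,x,j,\pi,p)$ the value $c^\pl_\pi$. Let
$v=(\op,y,j',\pi,p)$ be a successor of one of these nodes. Give it the least value $c^\pl_\kappa$ for which
$(x,\kappa)$ and $(y,\pi)$ are blocked. By admissibility such a $\kappa$ exists, and by minimality all edges from
nodes $(\pl,x,j,\cdot,\cdot)$ to $v$ are progressive. Lemma~\ref{lem:order} provides a $\lambda$ fitting $x$ and $y$
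and a $q<d_0$ with $c^\pl_\kappa\rhd_q c^\pl_\lambda$ and $c^{\op}_\pi\rhd_q c^{\op}_\lambda$. So (E1) gives $v$ a
progressive edge to $(\pl,x,j,\lambda,q)$.

Let $\pl=\even$. Give the value $\mathbf{1}+\ee_1$, which exceeds all previous ones, to the root, the jump nodes, the
entry node of $(x,j)$, and those top nodes among its successors that have no value yet. By (E1) each of these top
nodes has an edge to $(\even,x,j,\emptyset,1)$, and this edge is progressive. The edges from the jump nodes to the
root, from the root to that entry node and from there to top nodes have targets of priority $0$, and they are
progressive too. Give the remaining nodes the value $\ee_{d_0+1}$ if \even owns them and $2\ee_{d_0+1}$ otherwise.

Let $\pl=\odd$. Give the value $\ee_0$ to the entry nodes, $2\ee_0$ to the root and $3\ee_0$ to the jump nodes. Then
the edges added by (E2), those from the root to the entry nodes and those into the root are progressive. Give the
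remaining nodes the value $\ee_{d_0}$ if \odd owns them and $2\ee_{d_0}$ otherwise.

In both cases, all values except those of the remaining nodes vanish in components $d_0$ and $d_0+1$. The priority of
$g_{\op}$ does not require a strict decrease, so all edges into $g_{\op}$ are progressive. A remaining node owned by
\pl has a progressive edge to $g_\pl$. Every other edge from a remaining node owned by \op leads to a node of priority
below $d_0$ that is owned by \pl. It lowers the entry $2$ to at most $1$ and is progressive. Altogether $m$ takes at
most $(K+1)^r+5$ values.
\end{proof}

\subsection{Large Sets Do Not Avoid Random Successors}

If $\G_0$ were known, then an edge added at $v$ could be found by querying the complement of the successors of $v$. We
show that no set of this kind can be found. Call $X\subseteq V$ \emph{exceptional for} an inner or entry node $v$ if
$v$ has no successor in $X$ in the game $\G_0$, although for at least a fraction $\varepsilon$ of the seeds there is
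an admissible edge from $v$ to a node in $X$ with that seed. Call $X$ \emph{exceptional} if this holds for some $v$.

We use two standard facts about quantum algorithms that read a list $z_1,\ldots,z_M$ entry by entry. First, whether
a set $Q$, given in superposition, meets the list can be computed reversibly up to an error of $2^{-\ell}$ in norm
with $\mathcal{O}(\ell\sqrt M)$ reads. This is Grover search \cite{Gro,BBHT}, followed by error reduction and
uncomputation \cite{BBBV}. Second, the state after $t$ reads is a sum of vectors each of which depends on at most $t$
entries, as in the polynomial method \cite{BBCMW}.

\begin{lemma}
\label{lem:exceptional}
A quantum algorithm that makes at most $u$ queries to $\G_0$ and then outputs a set $X$ produces an exceptional set
with probability at most $2^{-\sqrt u/2}$.
\end{lemma}

\begin{proof}
Fix a node $v$ and the lists of all other nodes. Let $z=(z_1,\ldots,z_M)$ be the list of $v$. For a set $X$, let
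$Q(X)$ be the set of seeds of those nodes in $X$ to which $v$ has an admissible edge. Then $\Pre(X)$ depends on $z$
only through the question of whether $Q(X)$ meets $z$. Simulate all queries by the first fact, with
$\ell=\lceil\sqrt u\rceil$. This takes $t=\mathcal{O}(u\ell\sqrt M)=\mathcal{O}(u^{7.5})$ reads and changes
probabilities by at most $u2^{-\ell}$.

Let $\varphi_X(z)$ be the component of the final state of the simulation that belongs to the output $X$. By the second
fact, its Efron--Stein decomposition \cite{ES} has the form $\varphi_X=\sum_{|J|\le t}\varphi_{X,J}$. Here
$\varphi_{X,J}$ depends only on the entries with numbers in $J$, and
$\mathbb{E}\|\varphi_X\|^2=\sum_J\mathbb{E}\|\varphi_{X,J}\|^2$. There are at most $(M+1)^t$ summands.

Suppose that $Q(X)$ contains at least a fraction $\varepsilon$ of the seeds, and let $\chi_X(z)$ indicate that it
misses $z$. By the Cauchy--Schwarz inequality, and because the entries outside $J$ are independent of
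$\varphi_{X,J}$,
\[
\mathbb{E}\big[\chi_X\|\varphi_X\|^2\big]\ \le\ (M+1)^t\sum_J\mathbb{E}\big[\chi_X\|\varphi_{X,J}\|^2\big]
\ \le\ (M+1)^t\,(1-\varepsilon)^{M-t}\ \mathbb{E}\|\varphi_X\|^2 .
\]
Sum this over all such $X$. The simulation outputs a set that is exceptional for $v$ with probability at most
$(M+1)^te^{-\varepsilon(M-t)}$. This is at most $e^{-u^8/2}$, since $\varepsilon M\ge u^8$. Finally, add the error
$u2^{-\ell}$ and sum over the $u^{\mathcal{O}(1)}$ nodes $v$.
\end{proof}

\subsection{Other Sets Rarely Reveal the Planted Edges}

For a set of seeds or of indices, let $\fr(\cdot)$ be the fraction of all seeds, resp.\ indices, that it contains. Fix
a set $X$ of nodes, a player \pl and a priority $q<d_0$. For a position $\lambda$ and an index $y$ that it fits,
define
\begin{align*}
S_\lambda &:= \{(x,j)\mid \lambda\text{ fits }x\text{ and }(\pl,x,j,\lambda,q)\in X\},\\
F(y,\lambda) &:= \textstyle\bigcup_\kappa\{(x,j)\in S_\kappa\mid (x,\kappa)\text{ for }\pl\text{ and }(y,\lambda)
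\text{ for }\op\text{ are blocked}\},\\
Y_\lambda &:= \{y\mid\lambda\text{ fits }y\text{ and }\fr(F(y,\lambda))<\varepsilon\}.
\end{align*}
Intuitively, $S_\lambda$ holds the seeds whose added edges end in $X$, and $Y_\lambda$ holds the indices at which such
edges may fail to be masked by random ones. Call $\lambda$ \emph{open} if $\fr(Y_\lambda)>\eta$. The next lemma says
that the two kinds of sets cannot both be large.

\begin{lemma}
\label{lem:open}
The union of the $S_\lambda$ over all open positions $\lambda$ contains at most a fraction $2H^2u^{-4}$ of the seeds.
\end{lemma}

\begin{proof}
Fix a set $U\subseteq\{1,\ldots,r\}$ that is the domain of some open position. Order the open positions with domain
$U$ by their value at the least argument where they differ. Let $\lambda$ be the greatest one if $\pl=\even$ and the
least one if $\pl=\odd$. Pick $y\in Y_\lambda$. By Lemma~\ref{lem:blocked}(b) we have $S_\kappa\subseteq F(y,\lambda)$
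for every other open $\kappa$ with domain $U$. So these positions together contribute less than $\varepsilon$.

It remains to bound $S_\lambda$. For $k\notin U$ let
\[
\Gamma_k:=\big\{z\ \big|\ \fr(\{(x,j)\in S_\lambda\mid z\in C_{x_k}\})\ge\varepsilon\big\}.
\]
By Lemma~\ref{lem:blocked}(a), every $y\in Y_\lambda$ satisfies $C_{y_k}\cap\Gamma_k=\emptyset$ for all $k\notin U$.
Let $S'$ be the set of indices $x$ such that $\lambda$ fits $x$ and $C_{x_k}\subseteq\Gamma_k$ for all $k\notin U$.
Each of the at most $rD$ pairs $(k,z)$ with $k \notin U$ and $z\notin\Gamma_k$ excludes less than a fraction
$\varepsilon$ of all seeds from $S_\lambda$. Hence $\fr(S_\lambda)\le rD\varepsilon+\fr(S')$.

Now draw $x$ and $y$ independently. The event that $x\in S'$ and $y\in Y_\lambda$ imposes a condition on
$(x_k,y_k)$ for each $k$. For $k\in U$ it has probability at most $2^{1-K}$ by (C1). For $k\notin U$ the same bound
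follows from (C2), applied to the smaller of $\Gamma_k$ and its complement. Therefore
$\fr(S')\fr(Y_\lambda)\le 2^{(1-K)r}=2^ru^{-20}$. As $\lambda$ is open, $\fr(S')\le 2^ru^{-4}$.

Summing over all $U$ gives at most $2^r(1+rD+2^r)u^{-4}\le 2H^2u^{-4}$.
\end{proof}

Call $\G_0$ \emph{balanced} if for all \pl and all $x,y\in I$, the lists in the \pl-blocks of the seeds $(x,\cdot)$
together have at most $2HM$ entries of the form $(y,\cdot)$. Each of these counts is binomial with mean at most $HM$.
By Chernoff's bound, $\G_0$ is unbalanced with probability at most $2|I|^2e^{-HM/3}$.

\begin{lemma}
\label{lem:detect}
Fix balanced lists, a set $X$ that is not exceptional, and a player \pl. The fraction of secret seeds for which $X$
has different pre-images in $\G_0$ and $\G_\pl$ is at most $7H^3u^{-4}$.
\end{lemma}

\begin{proof}
If the pre-images differ for the secret seed $(x,j)$, then an edge $(v,w)$ was added such that $w\in X$ and $v$ has no
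successor in $X$ in $\G_0$.

Suppose it was added by (E2). All edges from $v$ to top nodes are admissible, and $X$ is not exceptional for $v$. So
less than a fraction $\varepsilon$ of the seeds have their top node in $X$, and $(x,j)$ is one of them.

Suppose it was added by (E1), with $v=(\op,y,j',\pi,p)$ and $w=(\pl,x,j,\lambda,q)$. Use the sets defined above for
this $q$. We have $(x,j)\in S_\lambda$. Since $\lambda$ fits $y$ and $c^{\op}_\pi\rhd_q c^{\op}_\lambda$, every seed
in $F(y,\lambda)$ has a node in $X$ to which $v$ has an admissible edge. As $X$ is not exceptional for $v$, it follows
that $y\in Y_\lambda$.

The seeds for which this happens with an open $\lambda$ are bounded by Lemma~\ref{lem:open}. If $\lambda$ is not open,
then $y$ lies in the union $Y^x$ of the $Y_\kappa$ over all $\kappa$ that fit $x$ and are not open. This set does not
depend on $j$, and $\fr(Y^x)\le H\eta$. Moreover, $(y,j')$ is on a list in the \pl-block of $(x,j)$. For each $x$,
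balance leaves at most $2HM|Y^x|$ values of $j$ for which this is possible. That is a fraction of at most
$2H^2M\eta\le 4H^2u^{-4}$.

Summing over the $d_0\le H$ values of $q$ gives a total of at most $\varepsilon+6H^3u^{-4}$.
\end{proof}

\subsection{Deriving the Lower Bound}

We use the hybrid argument in the following form.

\begin{proposition}[\cite{BBBV}]
\label{prop:hybrid}
Consider a quantum algorithm with $T$ queries and two oracles $f,f'$. Let $p_\tau$ be the probability that measuring
the argument of the $\tau$-th query, in the run with $f$, yields a point at which $f$ and $f'$ differ. Then the
acceptance probabilities for $f$ and $f'$ differ by at most $2\sum_{\tau=1}^T\sqrt{p_\tau}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:planted}(b)]
Fix \pl. Run the algorithm on $\G_0$ up to its $\tau$-th query and measure the argument $X$. The secret seed is
independent of the lists and of $X$. By Lemmas~\ref{lem:exceptional} and \ref{lem:detect}, the pre-images of $X$ in
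$\G_0$ and $\G_\pl$ differ with probability at most
\[
2|I|^2e^{-HM/3}+2^{-\sqrt u/2}+7H^3u^{-4}\ \le\ 8H^3u^{-4}.
\]
Apply Proposition~\ref{prop:hybrid} for each choice of lists and secret seed, and take the average. As the square root
is concave, the probabilities of accepting $\G_0$ and $\G_\pl$ differ by at most
$2u\sqrt{8H^3u^{-4}}\le 6H^{3/2}/u$. This holds for both players. So the probabilities for $\G_\even$ and $\G_\odd$
differ by at most $12H^{3/2}/u\le u^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For a small constant $\gamma\le 1/4$ let
\[
K:=\lfloor\gamma\log d\rfloor,\qquad
r:=\Big\lfloor\min\Big\{\frac{\log n}{9K},\ \frac{\log L}{2\log(K+1)}\Big\}\Big\rfloor .
\]
Since $d\le L\le n$, the first term is at least $1/(9\gamma)$ and the second grows with $d$. So $K$ and $r$ are large
enough for Theorem~\ref{thm:planted} when $\gamma$ is small and $d$ is large. Its games have at most $n$ nodes and
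span at most $\sqrt L+5\le L$. As $r\le\log L\le\sqrt d$, they have at most $2rK2^K+2\le d$ priorities.

A correct algorithm distinguishes $\G_\even$ from $\G_\odd$ with a difference in probability of at least $1/3$. It
therefore makes more than $2^{Kr/20}$ queries. Finally,
\[
Kr=\Omega\Big(\min\Big\{\log n,\ \frac{\log L\cdot\log d}{\log\log d}\Big\}\Big)=\Omega(\log\Lambda).\qedhere
\]
\end{proof}

\section{Practical Considerations}
\label{sec:pract}

Take $d=L$ and $n=\lceil L^{\log L/\log\log L}\rceil$ in Theorem~\ref{thm:main}. The resulting games need only
$\mathcal{O}(\log^2L)$ state bits, and their solutions can be checked with $\mathcal{O}(L)=n^{o(1)}$ pre-images. Yet
finding the winner takes $n^{\Omega(1)}$ pre-images, which is within a polynomial of reading the graph node by node.
This applies to every solver that reaches the edges only through the operators $\Diamond$ and $\Box$, including
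fixpoint iteration and set-based versions of the recursive algorithm and of progress measure lifting. Caching, warm
starts, random restarts and sampling by pre-images do not change it.

Algorithm~\ref{alg:sched} shows that the lower bound is tight up to a polynomial, but it is not meant as a solver. It
has to be given a valid bound on the span. As written, it also uses exponentially many unions and intersections, which
the model does not charge.

Two kinds of access lie outside the model. A solver may inspect the representation of the edge relation, for instance
a BDD, and a bound on queries says nothing about that. It may also compute \emph{images}, i.e.\ sets of successors, as
allowed in \cite{CDHL}. Lemma~\ref{lem:exceptional} then fails, because a single image shows all successors of a node.
Whether randomised algorithms with both images and pre-images can be polynomial in $L$, $d$ and $\log n$ is left open.

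\end{document}
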